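# The Linear-Oracle Complexity of Nonconvex Frank-Wolfe Methods with Little or No Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many linear optimization (LO) calls are needed to find an approximately stationary point of a Lipschitz nonconvex function over a high-dimensional convex set, when the smoothness constant $L$ is large or infinite. Normalize the Lipschitz constant, the diameter and the initial suboptimality to one, and ask for a feasible point whose Goldstein Frank-Wolfe gap at radius $\epsilon$ is at most $\epsilon$ in expectation. Consider randomized methods that access the set only through LO calls and whose gradient queries are guaranteed to stay within distance $r$ of it. For small $\epsilon$ and $L\ge C/\epsilon$, with $C$ a universal constant, the optimal number of LO calls is
$$\Theta\Big(\frac1{\epsilon^2}\min\Big\{L,\ \frac1r+\frac1\epsilon,\ \frac1{\epsilon^4}\Big\}\Big).$$
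The lower bound allows any number of exact gradients. Without a bound on $L$, methods that stay inside the set therefore need order $\epsilon^{-6}$ LO calls. Methods that may leave it by $\epsilon$ need only order $\epsilon^{-3}$, and we give an algorithm that attains this with $O(\epsilon^{-4})$ stochastic gradients.

## 1 Introduction

Consider the problem
$$\min_{x\in\Omega}\ F(x):=\mathbb E_z[f(x,z)],\tag{1}$$
in which each $f(\cdot,z)$ is Lipschitz and possibly nonconvex. The compact convex set $\Omega$ is accessible only through a linear optimization oracle.

Reddi et al. (2016) showed that if $F$ is also $L$-smooth, the stochastic Frank-Wolfe method SFW reaches Frank-Wolfe gap $\epsilon$ with $O(L/\epsilon^4)$ stochastic gradients and $O(L/\epsilon^2)$ LO calls. Their variance reduced methods address the first count and leave the second unchanged. Both counts become useless as $F$ approaches a nonsmooth function. We ask how far the dependence on $L$ can be improved.

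For gradients an answer is known. Buzaglo and Kornowski (2026) use the Goldstein gap, in which the gradient may be averaged over a small ball. At radius $\epsilon$ they need $O(1/\epsilon^4)$ stochastic gradients, whatever the value of $L$. Their method makes $O(1/\epsilon^6)$ LO calls, and they leave the trade-off between the two oracles open.

We show that the number of LO calls depends on where the gradients are taken. All the methods just mentioned take them inside $\Omega$. Without smoothness, this restriction squares the LO complexity.

**Main Contributions.** The following statements use the normalization and accuracy criterion of the abstract. They hold for small $\epsilon$ and $L\ge C/\epsilon$, and the lower bounds use dimension polynomial in $1/\epsilon$. Figure 1 collects the rates.

- Methods guaranteed to query gradients only in $\Omega$ need order $\min\{L/\epsilon^2,1/\epsilon^6\}$ LO calls, even with unlimited exact gradients. Among them, the LO count of SFW is optimal up to $L=\epsilon^{-4}$, and that of Buzaglo and Kornowski is optimal from there on.
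- A new algorithm, tethered Frank-Wolfe (TFW), queries gradients within distance $r\le\epsilon$ of $\Omega$ and makes $O(1/(r\epsilon^2))$ LO calls. At $r=\epsilon$ it lowers the LO count from $\epsilon^{-6}$ to $\epsilon^{-3}$ with no increase in the order of the gradient count.
- A matching lower bound holds for every $r\in[0,\infty]$. In particular, leaving $\Omega$ by less than $\epsilon^4$ does not help, and leaving it by more than $\epsilon$ gives no further gain.

| Result | Gradient queries | SFO calls | LO calls |
|---|---|---|---|
| SFW (Reddi et al.) | in $\Omega$ | $O(L/\epsilon^4)$ | $O(L/\epsilon^2)$ |
| Buzaglo and Kornowski | in $\Omega$ | $O(1/\epsilon^4)$ | $O(1/\epsilon^6)$ |
| **TFW** | within $r\le\epsilon$ of $\Omega$ | $O(1/(r\epsilon^3))$ | $O(1/(r\epsilon^2))$ |
| **Lower bound** | within $r$ of $\Omega$ | unlimited, exact | $c\,\epsilon^{-2}\min\{L,\frac1r+\frac1\epsilon,\frac1{\epsilon^4}\}$ |

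Figure 1: Oracle calls for an $\epsilon$-accurate solution (Section 2), with $G=D=\Delta=1$, small $\epsilon$ and $L\ge C/\epsilon$. The bold rows are new.

### 1.1 Related Work

The $O(1/\epsilon^2)$ rate of Frank-Wolfe for smooth nonconvex functions is due to Lacoste-Julien (2016). Liu et al. (2024) introduced the version of the gap based on the subdifferential of Goldstein (1977), and obtained dimension-dependent rates. The closest work is that of Buzaglo and Kornowski (2026), who also prove lower bounds on the number of gradient calls. Gradient lower bounds for noiseless nonsmooth nonconvex problems are given by Kornowski (2026) and Li and Pan (2026).

For convex objectives, LO lower bounds go back to Jaggi (2013) and Lan (2013); see Pokutta (2026) for randomized methods. We use the classical observation that an average of few vertices of a simplex has large norm. In online learning, Sinha (2026), Weibel et al. (2026) and Aggarwal (2026) prove regret lower bounds under an LO budget. As in that line of work, feasibility here means feasibility for every domain consistent with the oracle answers. Regret bounds concern changing losses, whereas we need one fixed objective that can be queried without limit.

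Our algorithm combines two existing ideas. One is the quadratic coupling of a feasible and an infeasible variable, used for convex problems by Thekumparampil et al. (2020). The other is the online-to-nonconvex conversion of Cutkosky et al. (2023). Our lower bounds use maxima of staggered pieces (Nemirovski and Yudin, 1983), randomly hidden directions (Woodworth and Srebro, 2016; Carmon et al., 2020), and local smoothing (Lasry and Lions, 1986; Guzmán and Nemirovski, 2015).

## 2 Preliminaries

An *instance* with parameters $(G,D,\Delta,L)$ consists of problem (1) in some $\mathbb R^d$, a point $x_0\in\Omega$, and a linear oracle for $\Omega$. We require the following, with all norms Euclidean.

- Each $f(\cdot,z)$ is continuously differentiable and $G$-Lipschitz on $\mathbb R^d$.
- The diameter of $\Omega$ is at most $D$, and $F(x_0)-\min_\Omega F\le\Delta$.
- The gradient $\nabla F$ is $L$-Lipschitz. The value $L=\infty$ is allowed and imposes no condition.

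The initial suboptimality never exceeds $GD$. Our lower bounds concern the range
$$C\epsilon\le\Delta\le GD,\qquad CG^2/\epsilon\le L\le\infty,\tag{2}$$
where $C$ is a large universal constant. We write $c$ for positive universal constants.

**Convergence criteria.** Let $\partial_\delta F(x)=\operatorname{conv}\{\nabla F(y):\|y-x\|\le\delta\}$. The *Goldstein Frank-Wolfe gap* at $x\in\Omega$ is
$$\mathcal G_\delta(x)=\min_{g\in\partial_\delta F(x)}\ \max_{v\in\Omega}\ \langle g,x-v\rangle .$$
It is nonnegative and nonincreasing in $\delta$, and $\mathcal G_0$ is the usual Frank-Wolfe gap. We call a random point $x\in\Omega$ an *$\epsilon$-accurate solution* if
$$\mathbb E[\mathcal G_{\epsilon/G}(x)]\le\epsilon .$$
For convex $F$ we have $F(x)-\min_\Omega F\le\mathcal G_\delta(x)+2G\delta$. At radius $\epsilon/G$ the gap therefore still certifies suboptimality $O(\epsilon)$. Lower bounds for this criterion also hold for every smaller radius, including the usual gap.

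**Oracle model.** The two oracles are those of Reddi et al. (2016).

- The *stochastic first-order oracle* (SFO), given $x$, returns $f(x,z)$ and $\nabla f(x,z)$ for a fresh sample $z$.
- The *linear optimization oracle* (LO), given $g$, returns a point $\mathrm{LO}(g)\in\arg\max_{v\in\Omega}\langle v,g\rangle$.

A method knows $x_0$ and the parameters. It chooses its calls and its output as measurable functions of a random seed and the earlier answers. LO queries are arbitrary vectors, and the output must always lie in $\Omega$. Complexities are worst-case numbers of calls.

A method is *$r$-feasible*, for $r\in[0,\infty]$, if in every run on every instance, all its SFO queries lie within distance $r$ of $\Omega$. Every method is $\infty$-feasible. All the algorithms of Reddi et al. (2016) are $0$-feasible.

**Known upper bounds.** We use the following results only to show that our lower bounds are attained.

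**Theorem 1.** *(a) (Reddi et al., 2016, inequality (6).) After $T$ iterations with step size $\gamma\in(0,1]$ and minibatch size $b$, using one LO call per iteration, the output of SFW satisfies*
$$\mathbb E[\mathcal G_0(x_a)]\le\frac{\Delta}{T\gamma}+\frac{GD}{\sqrt b}+\frac{LD^2\gamma}{2}.$$
*(b) (Buzaglo and Kornowski, 2026, Theorem 5.1.) For $0<\delta<D$, a $0$-feasible method achieves $\mathbb E[\mathcal G_\delta]\le\epsilon$ with $K_0M_0$ SFO calls and $4K_0M_0^2$ LO calls, where $K_0=\lceil2\Delta D/(\delta\epsilon)\rceil$ and $M_0=\lceil(6GD/\epsilon)^2\rceil$.*

## 3 Algorithm

TFW keeps a feasible point $x$ and a free point $y$, and decreases the Lyapunov function
$$\Phi(x,y)=F(y)+\frac\mu2\|x-y\|^2 .$$
This function is smooth in $x$, so $x$ can take Frank-Wolfe steps. It is unconstrained in $y$, so $y$ can move without LO calls. In Algorithm 1, $\Pi$ rescales a vector to have norm at most $\rho/m^2$.

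---

**Algorithm 1:** TFW$(x_0,\delta,S,m)$

1: Set $\rho=\delta/2$, $\mu=2G/\rho$, $\gamma=\rho/(mD)$, $\alpha=\rho/(7Gm^3)$ and $x=y=x_0$
2: **for** $s=0$ **to** $S-1$ **do**
3: &emsp; **if** $\|y-x\|>\rho$ **then** $y\leftarrow x$
4: &emsp; $\tilde x^s\leftarrow x$, $\ w\leftarrow0$
5: &emsp; **for** $t=1$ **to** $m$ **do**
6: &emsp;&emsp; $h_t=\mu(x-y)$, $\ v_t=\mathrm{LO}(-h_t)$, $\ x\leftarrow x+\gamma(v_t-\tilde x^s)$
7: &emsp;&emsp; **for** $i=1$ **to** $m$ **do**
8: &emsp;&emsp;&emsp; Draw $\xi$ uniformly from $[0,1]$ and a fresh sample $z$
9: &emsp;&emsp;&emsp; $\zeta_{t,i}=y+\xi w$, $\ \ell_{t,i}=\nabla f(\zeta_{t,i},z)+\mu(\zeta_{t,i}-x)$
10: &emsp;&emsp;&emsp; $y\leftarrow y+w$, $\ w\leftarrow\Pi(w-\alpha\ell_{t,i})$
11: **Output:** $x_a$ drawn uniformly from $\{\tilde x^s\}_{s=0}^{S-1}$

---

**Theorem 2.** *Let $0<\delta\le D$ and $L\le\infty$. Algorithm 1 is $\delta$-feasible, makes $Sm$ LO calls and $Sm^2$ SFO calls, and satisfies*
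$$\mathbb E[\mathcal G_\delta(x_a)]\le\frac{D(8\Delta+G\delta)}{4\delta S}+\frac{13GD}{m}.$$

*Proof.* Fix an epoch and write $\tilde x=\tilde x^s$. After $t$ executions of line 6 we have $x=(1-t\gamma)\tilde x+\gamma(v_1+\dots+v_t)$, which lies in $\Omega$ because $m\gamma\le1$.

After line 3 we have $\|y-\tilde x\|\le\rho$. Each of $x$ and $y$ then travels at most $\rho$ during the epoch. Hence
$$\|\zeta_{t,i}-\tilde x\|\le2\rho=\delta,\qquad\|\ell_{t,i}\|\le G+3\mu\rho=7G .$$
The first bound proves $\delta$-feasibility.

Let $\operatorname{gap}(h)=\max_{v\in\Omega}\langle h,\tilde x-v\rangle$, a convex and $D$-Lipschitz function of $h$. Let $\bar h$, $\bar\ell$ and $\bar g$ be the epoch averages of $h_t$, $\ell_{t,i}$ and $\nabla F(\zeta_{t,i})$.

Line 6 changes $\Phi$ by at most $-\gamma\operatorname{gap}(h_t)+\mu\gamma^2D^2/2$. By convexity, its total contribution in the epoch is at most
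$$-\frac\rho D\operatorname{gap}(\bar h)+\frac{G\rho}{m}.\tag{3}$$

Line 10 changes $\Phi$ by $\int_0^1\langle\nabla_y\Phi(x,y+\xi w),w\rangle\,d\xi$. This is the conditional expectation of $\langle\ell_{t,i},w\rangle$ given the past. We apply Lemma 2 with radius $\rho/m^2$ and $m^2$ rounds. Writing $w_{t,i}$ for the value of $w$ in line 9, we get
$$\sum_{t,i}\langle\ell_{t,i},w_{t,i}\rangle\le-\rho\|\bar\ell\|+\frac{7G\rho}{m}.\tag{4}$$
Let $\Phi_s$ and $\Phi'_s$ be the values of $\Phi$ after line 3 and at the end of the epoch. Adding (3) and (4) gives
$$\mathbb E\big[\operatorname{gap}(\bar h)+D\|\bar\ell\|\big]\le\frac D\rho\,\mathbb E[\Phi_s-\Phi_s']+\frac{8GD}{m}.\tag{5}$$

Next we compare $\bar h$ with $\bar g$. In line 9,
$$\nabla F(\zeta_{t,i})-h_t=\ell_{t,i}+\big[\nabla F(\zeta_{t,i})-\nabla f(\zeta_{t,i},z)\big]+\big[\mu(x-\zeta_{t,i})-h_t\big].$$
The first bracket is a martingale difference with second moment at most $G^2$, so its epoch average has expected norm at most $G/m$. The points $x$ and $\zeta_{t,i}$ lie within $\rho/m$ of the values of $x$ and $y$ that defined $h_t$. The second bracket therefore has norm at most $2\mu\rho/m=4G/m$. Since $\bar g\in\partial_\delta F(\tilde x)$, inequality (5) yields
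$$\mathbb E[\mathcal G_\delta(\tilde x)]\le\mathbb E[\operatorname{gap}(\bar g)]\le\frac D\rho\,\mathbb E[\Phi_s-\Phi'_s]+\frac{13GD}{m}.\tag{6}$$

Line 3 never increases $\Phi$. Indeed, if $\|x-y\|>\rho$, then $F(x)\le F(y)+G\|x-y\|\le\Phi(x,y)$. Moreover $\Phi_0=F(x_0)$, and for $x\in\Omega$,
$$\Phi(x,y)\ge F(x)-G\|x-y\|+\frac G\rho\|x-y\|^2\ge\min_\Omega F-\frac{G\rho}4 .$$
Averaging (6) over the epochs completes the proof. $\square$

**Corollary 1.** *Suppose $\epsilon\le GD$ and $0<\delta\le\min\{D,\Delta/G\}$. Then TFW achieves $\mathbb E[\mathcal G_\delta(x_a)]\le\epsilon$ with*
$$O\Big(\frac{\Delta G^2D^3}{\delta\epsilon^3}\Big)\ \text{SFO calls}\qquad\text{and}\qquad O\Big(\frac{\Delta GD^2}{\delta\epsilon^2}\Big)\ \text{LO calls}.$$

*Proof.* Take $m=\lceil26GD/\epsilon\rceil$ and $S=\lceil D(8\Delta+G\delta)/(2\delta\epsilon)\rceil$. $\square$

The SFO count has the same order as in Theorem 1(b). The LO count is smaller by a factor of order $(GD/\epsilon)^3$.

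## 4 Lower Bounds

All instances in this section are noiseless: $f(\cdot,z)=F$. The bounds therefore apply to finite sums as well.

Replace $F(x)$ by $\tau'F(x/\tau)$ and $\Omega$ by $\tau\Omega$. This multiplies $D$ and $r$ by $\tau$, $\Delta$ and $\epsilon$ by $\tau'$, $G$ by $\tau'/\tau$, and $L$ by $\tau'/\tau^2$. It preserves (2) and the bounds below. In the proofs we may therefore assume
$$G=20,\qquad\epsilon=1/250,\qquad\epsilon/G=1/5000 .$$
Put $\nu=\lfloor D/10\rfloor$. For large enough $C$, condition (2) gives
$$\nu\ge10^6,\qquad1200\le\Delta\le400\nu,\qquad L\ge1.2\cdot10^7 .\tag{7}$$

### 4.1 Sets That Are Revealed Slowly

A *chain of length $N$* in $\mathbb R^n$ consists of coordinate subspaces $E_0\subseteq\dots\subseteq E_{N+1}=\mathbb R^n$, with orthogonal projections $P_i$, and nonempty compact convex sets $A_i\subseteq E_i$. We require that $A_0$ is a single point, that all points of all $A_i$ have norm at most $4\nu$, and that
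$$P_jA_i\subseteq P_jA_{j+1}\qquad\text{whenever }i>j.\tag{8}$$
Thus a direction in $E_j$ never prefers a later set to $A_{j+1}$. Write $C_j=\operatorname{conv}(A_0\cup\dots\cup A_j)$.

To hide the coordinates, split $\mathbb R^{nB}$ into $n$ blocks of size $B$. Let $U:\mathbb R^n\to\mathbb R^{nB}$ be an isometry whose $i$-th column is supported on block $i$ and has entries $\pm B^{-1/2}$ there. The initial point $x_0$ is the point of $UA_0$.

The following lemma, proved in the Appendix, reduces a lower bound to three deterministic conditions.

**Lemma 1.** *Consider a chain of length $N$. Let $0<\eta\le10^{-5}$ satisfy $120/\eta\le L$, and let $B=\lceil128N(N+1)^2\nu^2/\eta^2\rceil$. Suppose that for every $U$ there is a $20$-Lipschitz function $F_U$ on $\mathbb R^{nB}$, not necessarily differentiable, with the following properties.*

*(a) $F_U(x_0)-\min_{UC_{N+1}}F_U\le\Delta-1$.*

*(b) For $0\le j\le N$, there is a $20$-Lipschitz function $F_{U,j}$ on $\mathbb R^{nB}$, determined by $UP_j$, that equals $F_U$ within distance $r+3\eta$ of $UC_j$.*

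*(c) For every $\bar x\in UC_N$ there is $v\in UA_{N+1}$ such that $\langle\nabla F_U(y),y-v\rangle\ge1/64$ for almost every $y$ with $\|y-\bar x\|\le1/100$.*

*Then every $r$-feasible method that makes at most $N$ LO calls fails to be $\epsilon$-accurate on some instance in $\mathbb R^{nB}$. The objective of that instance depends only on $\eta$ and one of the functions $F_U$.*

### 4.2 Unrestricted Gradient Queries

We first allow gradients to be taken anywhere.

**Theorem 3.** *Assume (2). Every method that is $\epsilon$-accurate on all instances needs at least $c\,\Delta G^2D^2/\epsilon^3$ LO calls. This holds in a dimension polynomial in $GD/\epsilon$, for a single objective that may be given to the method in advance.*

*Proof.* Let $J=\lfloor\Delta/400\rfloor\nu^2$ and $N=J-\nu^2$. By (7), $3\nu^2\le J\le\nu^3$. Write $\mathbf 1_i=e_1+\dots+e_i$, and define points of $\mathbb R^J\times\mathbb R^J$ by
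$$\omega_i=(\nu e_i,\ \nu^{-1/2}\mathbf 1_i)\quad(1\le i\le J),\qquad\omega_*=(0,\ \nu^{-1/2}\mathbf 1_J).$$
Let $A_0$ consist of the mean of $\omega_1,\dots,\omega_{\nu^2}$. Let $A_i=\{\omega_{\nu^2+i}\}$ for $1\le i\le N$, and $A_{N+1}=\{\omega_*\}$. For $j\le N$, let $E_j$ be spanned by the first $\nu^2+j$ coordinates of each factor. All sets after $A_j$ have the same projection on $E_j$, so this is a chain.

Write points of the ambient space as $(p,q)$, according to the two factors, and put
$$F_U(p,q)=\|p\|-\chi(\|q\|).$$
Here $\chi(s)=s^2/(2\nu)$ for $s\le2\nu$, and $\chi$ continues linearly with slope $2$. This function is $3$-Lipschitz and does not depend on $U$. Condition (b) therefore holds even for $r=\infty$.

We have $F_U(x_0)\le1$, and $F_U\ge-J/(2\nu^2)\ge-\Delta/800$ on $UC_{N+1}$. This gives (a).

For (c), take $v=U\omega_*=(0,q_*)$. If $y=(p,q)$ has $p\ne0$ and $\|q\|\le2\nu$, then
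$$\langle\nabla F_U(y),y-v\rangle=\Gamma(y):=\|p\|+\langle q,q_*-q\rangle/\nu .$$
The function $\Gamma$ is $6$-Lipschitz on $\{\|q\|\le2\nu\}$. Points of $UC_N$ have $\|q\|\le\nu$, so it suffices to show that $\Gamma\ge1/4$ on $UC_N$.

Let $\bar x=U\sum_i\lambda_i\omega_i$ for a probability vector $\lambda$. Let $I$ and $I'$ be independent indices with law $\lambda$. Then
$$\Gamma(\bar x)=\nu\|\lambda\|+\frac1{\nu^2}\sum_l\Pr(I\ge l)\Pr(I'<l)=\nu\|\lambda\|+\frac{\mathbb E|I-I'|}{2\nu^2}.$$
If $\nu\|\lambda\|\ge1/2$, we are done. Otherwise Cauchy-Schwarz gives $\Pr(I-I'=j)\le\|\lambda\|^2<1/(4\nu^2)$ for each integer $j$. Then $|I-I'|\ge\nu^2$ with probability at least $1/2$, and again $\Gamma(\bar x)\ge1/4$.

Lemma 1 with $\eta=10^{-5}$ shows that more than $N\ge c\Delta\nu^2$ LO calls are needed. $\square$

### 4.3 Gradient Queries Near the Feasible Set

We now prove the main lower bound. Define
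$$\Lambda=\min\Big\{L,\ \frac Gr+\frac{G^2}\epsilon,\ \frac{G^5D^3}{\epsilon^4}\Big\},\tag{9}$$
with $G/0=\infty$ and $G/\infty=0$.

The hard objective is a maximum of pieces staggered by a small amount $\kappa$. The gradient exposes piece $k+1$ only after piece $k$ has been lowered by moving along a hidden direction $u_k$. At this stage, each LO answer that moves along $u_k$ also carries a long orthogonal error, which piece $k$ penalizes. Averaging up to $\nu^2$ such answers does not reduce the error enough. Each piece therefore costs $\nu^2$ LO calls. The remaining terms of the objective prevent the averaging in $\partial_\delta F$ from creating stationary points.

**Theorem 4.** *Assume (2), and let $r\in[0,\infty]$. Every $r$-feasible method that is $\epsilon$-accurate on all instances needs at least*
$$c\,\frac{\Lambda\Delta D^2}{\epsilon^2}$$
*LO calls, however many SFO calls it makes. This holds in a dimension polynomial in $GD/\epsilon$.*

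*Proof.* Let
$$\kappa=\max\{100r,\ \nu^{-3},\ 1.2\cdot10^5/L\}.$$
If $\kappa>10^{-4}$, then $r>10^{-6}$ or $L<1.2\cdot10^9$. In that case $\Lambda=O(1)$, and Theorem 3 gives the claim.

So assume $\kappa\le10^{-4}$. Then $\Lambda=O(1/\kappa)$, and it suffices to prove a lower bound of $c\Delta\nu^2/\kappa$. We apply Lemma 1 with $\eta=\kappa/1000$, which satisfies $120/\eta\le L$.

*Parameters.* Put
$$K=\Big\lfloor\frac\Delta{400\kappa}\Big\rfloor,\qquad M=\Big\lceil\frac1{\kappa\nu}\Big\rceil,\qquad\sigma=\sqrt{\kappa\nu},\qquad H=\frac\nu{\sqrt M}.$$
We have $M\le\nu^2$ and $1/\nu\le\kappa M\le1$. By (7), $2M\le K\le\nu/\kappa$. It follows that
$$H\ge1,\qquad\frac{\kappa MH}\sigma=\sigma\sqrt M\ge1,\qquad\kappa\le\sigma\le\frac H{1000},\qquad\sigma\sqrt K\le\nu,\qquad\frac{\kappa\sqrt K}\sigma\le1 .\tag{10}$$
Let $N=(K-M)\nu^2$, so that $N\ge c\Delta\nu^2/\kappa$.

*The chain.* We work in $\mathbb R^K\times\mathbb R^N$. An index $i\in\{1,\dots,N\}$ has *level* $k(i)=\lceil i/\nu^2\rceil$, and we set $k(0)=1$. Let
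$$W_k=\{w\in[0,H]^K:\ \|w\|\le3\nu,\ \ w_l=0\text{ for }l>k\},$$
and define
$$A_0=\{0\},\qquad A_i=W_{k(i)}\times\{\nu e_i\}\quad(1\le i\le N),\qquad A_{N+1}=W_K\times\{0\}.$$
For $j\le N$, let $E_j$ be spanned by the first $k(j)$ coordinates of the first factor and the first $j$ coordinates of the second. Then $P_jA_i=W_{k(j)}\times\{0\}$ for all $i>j$, so (8) holds.

*The objective.* Let $u_1,\dots,u_K$ be the columns of $U$ belonging to the first factor. Put $a_l(x)=\langle u_l,x\rangle$, and $a_l=0$ for $l>K$.

Let $p_k(x)$ be the projection of $x$ on the blocks of the second factor whose indices have level $k$. It is zero if there are no such blocks. The map $p_k$ does not depend on $U$. Define
$$\phi_l=\min\Big\{\frac{a_l}\sigma,2\Big\},\qquad\psi_l=\max\{\phi_l-1,0\},\qquad\Psi_k=\frac1M\sum_{l=k+1}^{k+M}\psi_l,\qquad\beta_k=\|p_k\|-\frac{a_k}H .$$
Note that $0\le\psi_l\le1$. The objective is
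$$F_U=\max_{1\le k\le K+1}Q_k,\qquad Q_k=\beta_k-\frac{\Psi_k}8-\kappa\sum_{l<k}(1+\phi_l)-12\kappa\sum_{l>k}\psi_l .\tag{11}$$
By (10), $\beta_k$ is $2$-Lipschitz and $\Psi_k$ is $1$-Lipschitz. The last two terms of $Q_k$ involve disjoint coordinates and together are $12$-Lipschitz. Hence each $Q_k$ is $15$-Lipschitz.

*Condition (a).* We have $F_U(0)=0$, and $F_U\ge Q_{K+1}\ge-3\kappa K\ge-\Delta/100$ everywhere.

*Condition (b).* Let $\bar x\in UC_j$ and $k=k(j)$. Write $\bar x$ as a convex combination that gives weight $\lambda_i$ to a point of $UA_i$. Only the indices $i\ge1$ of level $k$ contribute to $a_k(\bar x)$, and there are at most $\nu^2$ of them. Summing over these indices,
$$0\le\frac{a_k(\bar x)}H\le\sum_i\lambda_i\le\nu\Big(\sum_i\lambda_i^2\Big)^{1/2}=\|p_k(\bar x)\|.$$
Thus $\beta_k(\bar x)\ge0$ and $\phi_k(\bar x)\ge0$. For $l>k$, both $a_l(\bar x)$ and $p_l(\bar x)$ vanish. From (11) we obtain
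$$Q_l(\bar x)\le Q_k(\bar x)-\kappa\qquad\text{for all }l>k .$$

Now let $\|y-\bar x\|\le\kappa/40$. The pieces are $15$-Lipschitz, so $Q_l(y)<Q_k(y)$ for all $l>k$. Also $\psi_l(y)=0$ for $l>k$, since $\kappa/40<\sigma$.

Let $F_{U,j}$ be the maximum of $Q_1,\dots,Q_k$ with every $\psi_l$, $l>k$, replaced by zero. This function is $15$-Lipschitz, depends on $U$ only through $u_1,\dots,u_k$, and equals $F_U$ at $y$. Since $r+3\eta\le\kappa/40$, condition (b) follows.

*A bound on active pieces.* We claim that at any point where $Q_k=F_U$,
$$\beta_k\ge\frac18\Big(\Psi_k-\frac9{16}\Big).\tag{12}$$
To prove it, define
$$R_i=-\kappa\sum_{l<i}(1+\phi_l)-12\kappa\sum_{l\ge i}\psi_l .$$
Then $Q_i=\beta_i-\Psi_i/8+R_i+12\kappa\psi_i$. Since $\phi_l\le2$, we also have $R_{l+1}-R_l\ge\kappa(12\psi_l-3)$.

Let $i$ maximize $R_i$ over $k\le i\le K+1$. Summing these increments from $i$ onward, and using $\psi_l=0$ for $l>K$, gives
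$$\sum_{l=i}^{i+s-1}\psi_l\le\frac s4\qquad\text{for every }s\ge1 .$$
The case $s=1$ gives $a_i<2\sigma$, so $\beta_i\ge-2\sigma/H$. The case $s=M+1$ gives $\Psi_i\le1/2$. Therefore
$$\beta_k-\frac{\Psi_k}8+R_k+12\kappa\ \ge\ Q_k\ \ge\ Q_i\ \ge\ -\frac{2\sigma}H-\frac1{16}+R_k .$$
Since $2\sigma/H+12\kappa\le1/128$, this proves (12).

*Condition (c).* Let $\bar x\in UC_N$. Then $a_l(\bar x)=0$ for $l>K-M$, so $\Psi_{K-M}(\bar x)=0$. Let $t\le K-M$ be the smallest index with $\Psi_t(\bar x)\le3/4$. Define $w\in\mathbb R^K$ by
$$w_l=\begin{cases}H,&t\le l\le t+M,\\2\sigma,&\text{otherwise.}\end{cases}$$
By (10), $\|w\|^2\le(M+1)H^2+4\sigma^2K\le6\nu^2$. Hence $v=U(w,0)$ belongs to $UA_{N+1}$.

Let $\|y-\bar x\|\le1/100$. For almost every such $y$, the function $F_U$ and all the terms in (11) are differentiable at $y$. Then $\nabla F_U(y)=\nabla Q_k(y)$ for any $k$ with $Q_k(y)=F_U(y)$. With $w_{K+1}=0$, differentiation gives
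$$\langle\nabla Q_k(y),y-v\rangle=\beta_k(y)+\frac{w_k}H+\sum_{l=1}^Kc_l\,\big(w_l-a_l(y)\big),\tag{13}$$
where $-c_l$ is the derivative in $a_l$ of the last three terms of $Q_k$.

We have $c_l\ge0$, and $c_l=0$ when $a_l(y)>2\sigma$. Since $w_l\ge2\sigma$, every summand in the last sum is nonnegative. There are three cases.

1. Suppose $k<t$. Then $\Psi_k(\bar x)>3/4$, so $\Psi_k(y)\ge11/16$. By (12), $\beta_k(y)\ge1/64$.

2. Suppose $t\le k\le t+M$. Then $w_k/H=1$, while (12) gives $\beta_k(y)\ge-9/128$.

3. Suppose $k>t+M$. Since $\Psi_t(y)\le13/16$, at least $3M/16$ indices $l\in\{t+1,\dots,t+M\}$ have $a_l(y)<2\sigma$. These indices are smaller than $k$, so each has $c_l=\kappa/\sigma$. Each also has $w_l-a_l(y)\ge0.99H$. By (10), together they contribute at least $0.99\cdot3/16$ to (13). Again $\beta_k(y)\ge-9/128$.

In every case (13) is at least $1/64$. This proves (c), and Lemma 1 gives the theorem. $\square$

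**Corollary 2.** *Assume (2), and let $r\in[0,\infty]$. In the worst case over dimensions, the optimal LO complexity of $r$-feasible methods for finding an $\epsilon$-accurate solution is $\Theta(\Lambda\Delta D^2/\epsilon^2)$. In particular, for $L=\infty$ it is*
$$\Theta\Big(\frac{\Delta G^5D^5}{\epsilon^6}\Big)\ \text{ if }r=0,\qquad\qquad\Theta\Big(\frac{\Delta G^2D^2}{\epsilon^3}\Big)\ \text{ if }r\ge\epsilon/G .$$
*In both of these cases it is attained with $O(\Delta G^3D^3/\epsilon^4)$ SFO calls.*

*Proof.* The lower bound is Theorem 4. Each term of (9) is attained by one algorithm.

For the first term, use Theorem 1(a) with $\gamma=\epsilon/(LD^2)$, $b=\lceil(4GD/\epsilon)^2\rceil$ and $T=\lceil4L\Delta D^2/\epsilon^2\rceil$. For the second, use Corollary 1 with $\delta=\min\{r,\epsilon/G\}$. For the third, use Theorem 1(b) with $\delta=\epsilon/G$. The outputs are $\epsilon$-accurate because $\mathcal G_\delta$ is nonincreasing in $\delta$. $\square$

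## 5 Discussion

Corollary 2 says that, in the range (2), the LO bound $L\Delta D^2/\epsilon^2$ of SFW can be improved exactly by replacing $L$ with $\Lambda$. Since $\mathcal G_0\ge\mathcal G_\delta$, it also has a consequence for the original criterion of Reddi et al. (2016). When (2) holds and $L\le G^5D^3/\epsilon^4$, no $0$-feasible method improves the order of the LO count of SFW for the usual Frank-Wolfe gap. Variance reduction cannot help, because the hard instances have no noise.

Feasibility in Theorem 4 is a guarantee over all instances. The theorem does not cover methods that have other information about $\Omega$, such as a membership oracle. Conversely, TFW needs $f$ to be defined and Lipschitz slightly outside $\Omega$, which Reddi et al. do not assume.

Three questions remain. First, our bounds match at radius $\epsilon/G$ and under (2); we do not determine the complexity for general radii or for smaller $L$. Second, when $r$ is well below $\epsilon/G$, TFW uses more gradients than the method of Theorem 1(b), and we do not know whether the optimal LO count requires this. Third, our hard instances have high dimension, and the dependence of the complexity on $d$ is not addressed here.

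# Appendix

The proof of Theorem 2 uses the standard guarantee for online gradient descent (Zinkevich, 2003).

**Lemma 2.** *Let $\|\ell_1\|,\dots,\|\ell_T\|\le G'$, and let $\Pi$ be the projection on the ball of radius $R$ about the origin. Set $w_1=0$ and $w_{i+1}=\Pi(w_i-\alpha\ell_i)$, with $\alpha=R/(G'\sqrt T)$. Then*
$$\sum_i\langle\ell_i,w_i\rangle\le-R\Big\|\sum_i\ell_i\Big\|+RG'\sqrt T .$$

*Proof.* For $\|u\|\le R$ we have $2\alpha\langle\ell_i,w_i-u\rangle\le\|w_i-u\|^2-\|w_{i+1}-u\|^2+\alpha^2G'^2$. Sum over $i$, and choose $u$ of norm $R$ opposite to $\sum_i\ell_i$. $\square$

The next lemma restricts where a method can query while guaranteeing feasibility.

**Lemma 3.** *On a noiseless instance, each SFO query of an $r$-feasible method lies within distance $r$ of the convex hull of $x_0$ and the earlier LO answers. The output lies in the convex hull of $x_0$ and all the LO answers.*

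*Proof.* Fix the seed and a moment of the run. Let $\Omega'\subseteq\Omega$ be the hull at that moment. Each earlier LO answer also maximizes its query over $\Omega'$, so some linear oracle for $\Omega'$ gives the same answers. With the same $F$ and $x_0$, this defines an instance with the same parameters. The run on it is identical up to that moment. The next query must therefore be within $r$ of $\Omega'$, and an output must lie in $\Omega'$. $\square$

We smooth the hard functions by the regularization of Lasry and Lions (1986).

**Lemma 4.** *Let $F$ be $G$-Lipschitz on $\mathbb R^d$. For $\eta>0$, put $\lambda=\eta/(6G)$ and*
$$\tilde F(x)=\sup_u\inf_{u'}\Big\{F(x+u+u')+\frac{\|u'\|^2}{4\lambda}-\frac{\|u\|^2}{2\lambda}\Big\}.$$
*(i) $\tilde F$ is $G$-Lipschitz and $(6G/\eta)$-smooth, and $|\tilde F-F|\le G\eta$.*

*(ii) $\tilde F(x)$ depends only on the values of $F$ within distance $\eta$ of $x$.*

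*(iii) If $\langle\nabla F(y),e\rangle\ge\vartheta$ for almost every $y$ within distance $2\eta$ of $x$, then $\langle\nabla\tilde F(x),e\rangle\ge\vartheta$.*

*Proof.* Infima and suprema preserve the Lipschitz constant. Comparing with $u'=0$, and then with $u=0$, shows that we may restrict to $\|u'\|\le4\lambda G$ and $\|u\|\le2\lambda G$. This gives (ii) and the bound on $|\tilde F-F|$.

Let $\hat F(y)=\inf_{u'}\{F(y+u')+\|u'\|^2/(4\lambda)\}$. The function $\hat F(y)-\|y\|^2/(4\lambda)$ is an infimum of affine functions, hence concave. The function $\tilde F(x)+\|x\|^2/(2\lambda)$ is a supremum of affine functions, hence convex. Also
$$\tilde F(x)-\frac{\|x\|^2}{2\lambda}=\sup_y\Big\{\hat F(y)-\frac{\|y\|^2}{4\lambda}-\frac{\|y-2x\|^2}{4\lambda}\Big\}$$
is concave, because the expression in braces is jointly concave. These two curvature bounds mean that $\tilde F$ is $(1/\lambda)$-smooth.

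For (iii), Fubini's theorem and continuity give $F(y+se)\ge F(y)+s\vartheta$ for all $\|y-x\|\le\eta$ and all small $s>0$. Substituting this in the restricted formula gives $\tilde F(x+se)\ge\tilde F(x)+s\vartheta$. Let $s\to0$. $\square$

*Proof of Lemma 1.* Let $\mathbb B$ be the unit ball of $\mathbb R^{nB}$, and let $\eta_i=\eta\,(1-\frac i{N+1})$. Define
$$\Omega_U=\operatorname{conv}\bigcup_{i=0}^{N+1}(UA_i+\eta_i\mathbb B).$$
The objective is the smoothing $\tilde F_U$ from Lemma 4, with $G=20$. It is $20$-Lipschitz and $L$-smooth. The diameter of $\Omega_U$ is at most $8\nu+2\eta\le D$. By (a), the initial suboptimality is at most $\Delta-1+60\eta\le\Delta$.

For a query $g$, put
$$V_i(g)=\max_{a\in A_i}\langle Ua,g\rangle+\eta_i\|g\|.$$
The oracle selects the smallest $i$ maximizing $V_i(g)$, and the maximizer $a\in A_i$ of least norm. It returns $Ua+\eta_ig/\|g\|$, with $0/0=0$. This is an exact linear oracle for $\Omega_U$, so we have defined an instance.

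Draw the signs in $U$ independently and uniformly, and fix the seed of the method. Consider a *simulated run* with two changes:

- The $j$-th LO call is answered using only the indices $i\le j$.
- SFO calls made after exactly $j$ LO calls are answered using $\tilde F_{U,j}$.

Everything seen before LO call $j+1$ is then determined by $UP_j$. The query $g$ of that call, if it occurs, is independent of the remaining columns of $U$. These columns occupy disjoint blocks, so
$$\mathbb E\big[\|(I-P_j)U^\top g\|^2\ \big|\ UP_j\big]\le\|g\|^2/B .$$
Let $\theta=\eta/(8\nu(N+1))$. By Markov's inequality and a union bound, with probability at least $1-N/(B\theta^2)\ge1/2$, each of the first $N$ simulated LO queries satisfies
$$\|(I-P_j)U^\top g\|\le\theta\|g\|.\tag{14}$$

On this event the true run equals the simulated run. We check this by induction over the calls.

At LO call $j+1$, take any $i\ge j+2$. Projecting by $P_j$ changes each inner product $\langle Ua,g\rangle$ by at most $4\nu\theta\|g\|$, by (14). Condition (8) then gives
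$$V_i(g)\le V_{j+1}(g)+\Big(8\nu\theta-\frac\eta{N+1}\Big)\|g\|=V_{j+1}(g).$$
The true oracle therefore selects an index at most $j+1$, as the simulated one does.

After $j$ LO calls, the point $x_0$ and all the answers lie within $\eta$ of the convex set $UC_j$. By Lemma 3, an SFO query at that time lies within $r+\eta$ of $UC_j$. By (b) and Lemma 4(ii), the functions $\tilde F_U$ and $\tilde F_{U,j}$ agree in a neighborhood of the query. The SFO answers therefore agree too, which completes the induction.

On the same event, Lemma 3 places the output $x$ within $\eta$ of some $\bar x\in UC_N$. Take $v$ from (c). For almost every $y$ with $\|y-x\|\le1/4000$,
$$\langle\nabla F_U(y),x-v\rangle\ge\frac1{64}-\frac{20}{4000}>\frac1{100}.$$
Since $1/5000+2\eta\le1/4000$, Lemma 4(iii) gives $\langle g,x-v\rangle\ge1/100$ for every $g\in\partial_{1/5000}\tilde F_U(x)$. As $v\in\Omega_U$, we conclude that $\mathcal G_{1/5000}(x)\ge1/100$.

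The gap is always nonnegative, so its expectation over $U$ and the seed is at least $1/200$. For some fixed $U$, its expectation over the seed is therefore at least $1/200>\epsilon$. $\square$
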